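# THE FORM OF THE OPTIMAL GAMBLE IN A GENERAL ASSET SALE PROBLEM, AND ITS REMOVAL BY A RISK PREMIUM

Claude

*Autonomous unpublished manuscript*

A risk-averse agent chooses when to sell an indivisible asset. Until then she may trade in an incomplete market and accept fair gambles. Henderson and Hobson found that, for power utility and exponential Brownian motion, it can be optimal to gamble, using a martingale made of a local time and one jump.

We show that this structure is general. Take a locally bounded semimartingale market, a continuous asset price and a concave, possibly random, utility, subject to an integrability condition. Then there is an optimal strategy whose only gamble is a running bet on the time of the agent's own sale. Suppose further that there is no market, and that the utility is a fixed, smooth, strictly concave function with decreasing absolute risk aversion and infinite slope at zero. Then wealth before the sale may be taken to be a running maximum. No Markov property is needed.

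We also show that a risk premium removes the gamble. In a finite-horizon Brownian model with regular data, it is enough that one stock has a nonvanishing risk premium and noise independent of the rest of the model. In such markets, utility maximization with discretionary stopping therefore has an optimal strategy which uses no randomization.

**1. Introduction.** This article concerns the gambles taken by a risk-averse agent who has an indivisible asset to sell. Henderson and Hobson [9] discovered that she may gain from fair bets which are unrelated to anything she owns; see also [10]. They treated power utility, exponential Brownian motion and an infinite horizon, and obtained the solution by conjecture and verification. Their optimal martingale creeps upward with a local time and then falls once, at which moment the asset is sold.

Two questions remain. Is this strategy a product of the scaling in their example, or is it how such an agent always gambles? And when can an agent with access to a financial market attain her optimum without gambling?

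We prove three theorems, all under the integrability condition of Assumption 1. The first treats the problem with a random objective function, of which [9] is a special case. There is always an optimal strategy in which the only extraneous randomness is the time of sale, and the gains from gambling have finite variation.

The second theorem concerns a fixed smooth utility with decreasing absolute risk aversion and infinite slope at zero. The agent then never sells on winning a bet. If there is no market, the strategy of [9] is optimal for every continuous price process, once its two rays are replaced by two processes.

The third theorem concerns finite-horizon Brownian models with regular data. If one stock has independent noise and a risk premium which never vanishes, however small it is, then the optimal stake is zero. This gives an existence theorem for the problem without gambles, which is not a concave problem.

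The closest earlier work is by Fabre, Royer and Touzi [7]. For a general utility and a scalar time-homogeneous diffusion, they identify the value as a limit of alternating concave envelopes. Under a further assumption on the stopping region, they obtain an optimal strategy as a limit of strategies with more and more lotteries. Karatzas and Wang [11] study discretionary stopping in complete markets. They give sufficient conditions for existence through a family of dual stopping problems, and an example in which existence fails. Evans, Henderson and Hobson [6] treat an incomplete market with power utility. Bayraktar and Zhou [4] treat general incomplete markets in discrete time, but for divisible claims, for which the problem is concave from the outset.

Our first step is to pool the accounts of a continuum of identical agents. This is the lottery device of Rogerson [17], combined with randomized stopping times [3] and an argument in the spirit of the revelation principle [14]. The resulting bet is a fair annuity in the sense of Yaari [18], with the sale in the place of death. Running maxima are familiar in singular control from Bank and El Karoui [2], although we do not use their representation theorem. The finer results come from running two copies of an optimal strategy side by side. For the third theorem we briefly drive both copies with an artificial stock, and use the true stock to decide which copy to follow.

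Section 2 contains the model and the statements. Section 3 reduces the problem to a concave one and proves the first theorem. Sections 4 and 5 treat decreasing absolute risk aversion and the risk premium, and Section 6 has further remarks.

## 2. Discretionary stopping with trading and gambling.

2.1. *Preliminaries.* Let $(\Omega,\mathcal F_T,\mathbb F,\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $T<\infty$. (Theorems 4 and 5 also cover an infinite horizon, by a deterministic time change, if their hypotheses hold on $[0,\infty]$.) All prices are discounted.

The traded assets form a locally bounded vector semimartingale $S$, and $\mathcal M$ is its set of equivalent local martingale measures. We say that there is *no market* if $S$ is constant. The price $Y$ of the indivisible asset is nonnegative, continuous and adapted. Put
$$\overline Y_t=\max_{s\le t}Y_s,\qquad \rho_n=\inf\{t:Y_t\ge n\}\wedge T\quad(n>Y_0).$$

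The utility $U_t(w)$, $w>0$, is adapted and jointly continuous in $(t,w)$. It is concave and nondecreasing in $w$, with $U_t(w)/w\to0$ as $w\to\infty$. Set $U_t(0)=U_t(0+)$ and, for $z>0$, $\tilde U_t(z)=\sup_w\{U_t(w)-wz\}$. The following is in force throughout.

ASSUMPTION 1. We have $\mathbb E[\sup_tU_t(w)^-]<\infty$ for each $w>0$. There is $\mathbb Q^0\in\mathcal M$, with density process $L$, such that $\mathbb E_{\mathbb Q^0}[\overline Y_T]<\infty$ and $\tilde U_t(zL_t)^+$ is of class (D) for each $z>0$.

If $U$ is a fixed function, the last condition follows from $\mathbb E[\tilde U(zL_T)^+]<\infty$ by Jensen's inequality. In the model and notation of [9], the assumption holds whenever $\gamma<\min(R,1)$: take $L_\infty$ proportional to $(1+\overline Y_\infty)^{-R}$.

2.2. *Problem definition.* An *extension* is a space with a filtration $\mathbb G$, satisfying the usual conditions, which carries a copy of the model in which every $\mathbb F$-martingale is a $\mathbb G$-martingale. Equivalently, $\mathbb E[\psi|\mathcal F_T]=\mathbb E[\psi|\mathcal F_t]$ for every nonnegative $\mathcal G_t$-measurable $\psi$. Each $\mathbb Q\in\mathcal M$ is carried to the extension with the same density.

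DEFINITION 2. Let $x>-Y_0$. A *strategy* from $x$ is a pair $(X,\tau)$ on some extension, where $\tau\le T$ is a stopping time and $X$ is càdlàg, adapted and constant after $\tau$. We require that $\mathbb E[X_0]\le x$, that $X+Y\ge0$ on $[0,\tau]$, and that the stopped process $X^{\rho_n}$ is a $\mathbb Q$-supermartingale for every $n$ and every $\mathbb Q\in\mathcal M$.

Since $X^{\rho_n}\ge-n$, the last condition holds if $X$ is a local martingale under every $\mathbb Q$. By [1] this includes every solvent self-financing wealth process. In a Brownian model one may add any centered local martingale which has zero covariation with the driving Brownian motion. These are the gambles of [9], where it is noted that supermartingales may also be allowed.

Define
$$V^g(x)=\sup_{(X,\tau)}\mathbb E[U_\tau(X_\tau+Y_\tau)].\tag{1}$$
A strategy is *optimal* if it attains (1). It is *without gambling* if $\mathbb G=\mathbb F$ and $X=x+\int_0^{\cdot\wedge\tau}\pi\,dS$. The supremum over such strategies is $V^n(x)$.

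Let $A$ be nondecreasing, right-continuous and $\mathbb F$-adapted, with $A_{0-}=0$ and $A_T=1$. Integrals $\int_0^t$ against increasing processes are over $[0,t]$. Let $\Theta$ be uniform on $(0,1)$ and independent of $\mathcal F_T$, and set
$$F=1-A,\quad \tau_u=\inf\{t:A_t\ge u\},\quad \tau=\tau_\Theta,\quad N_t=\mathbf 1_{\{\tau\le t\}},\quad \Lambda_t=\int_0^{t\wedge\tau}\frac{dA_s}{F_{s-}}.$$
Let $\mathbb G$ be generated by $\mathbb F$ and $N$. This is an extension.

DEFINITION 3. A strategy on such an extension is *simple* if, for an $\mathbb F$-predictable $\pi$ and an $\mathbb F$-optional $\beta$,
$$X_t=x+\int_0^{t\wedge\tau}\pi_s\,dS_s+\int_0^t\beta_s\,(d\Lambda_s-dN_s).\tag{2}$$

Thus the agent sets an alarm with cumulative hazard $\Lambda$. She receives the fair premium $\beta\,d\Lambda$ until it rings, and then pays the stake $\beta$ and sells.

2.3. *Main results.*

THEOREM 4. *For every $x>-Y_0$ the value $V^g(x)$ is finite, and it is attained by a simple strategy.*

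THEOREM 5. *Suppose that $U$ does not depend on $(t,\omega)$, that it is $C^2$ with $U'>0>U''$ and $U'(0+)=\infty$, and that $-U''/U'$ is nonincreasing.*

(i) *For every $x>-Y_0$ there is an optimal simple strategy with $\beta\ge0$.*

(ii) *Suppose there is no market. There are optional processes $\xi\le\eta$ with values in $[-\infty,\infty]$, not depending on $x$, such that for every $x>-Y_0$ some optimal simple strategy satisfies, with $X_{0-}=x$,*
$$X_t=x\vee\sup_{s\le t}\eta_s\quad(t<\tau),\qquad X_{\tau-}\le\eta_\tau,\qquad X_\tau=X_{\tau-}\wedge\xi_\tau.\tag{3}$$

The thresholds are defined in (11). By (2) and (3), the hazard before the sale is $d\Lambda=dX/(X-\xi)$ wherever $X>\xi>-\infty$. The gambling strategy of [9] is the case $\xi=\xi^*Y$, $\eta=\eta^*Y$.

THEOREM 6. *Suppose that:*

(a) *$\mathbb F$ is generated by a Brownian motion $(W,B)$ on $[0,T]$, with $B$ scalar, and $S=(S',b)$ with $db=dB+\lambda\,dt$. The processes $S'$, $Y$ and $\lambda$ are adapted to the filtration of $W$, and $\lambda$ is continuous and never zero.*

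(b) *For some continuous adapted $\kappa$, the process $Y+\int\kappa\,dt$ is a local submartingale and $d[Y]\le\kappa\,dt$.*

(c) *$U_t(w)=U(t,w)$ is deterministic and $C^{1,2}$ on $[0,T]\times(0,\infty)$, with $\partial_wU>0$ and $\partial_wU(t,0+)=\infty$.*

*Then for every $x>-Y_0$ there is an optimal strategy without gambling, so that $V^n(x)$ is attained and equals $V^g(x)$. Any two such strategies have the same wealth up to the first of their sale times.*

Trading in $b$ is the same as trading in a stock with noise $B$ and Sharpe ratio $\lambda$. The other stocks may be correlated with $Y$, and need not span $W$. For example, if the stocks have constant coefficients, then (a) holds after a rotation as soon as some portfolio is uncorrelated with the Brownian motions driving $Y$ and has nonzero excess return. Condition (b) holds for Itô processes with continuous coefficients, and for the payoffs of calls and puts on them.

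## 3. Calculation of the solution in a general market.

3.1. *Plans.* A *plan* is a pair $(A,C)$, with $A$ as above and $C$ finite, nondecreasing, right-continuous and adapted, $C_{0-}=0$. Write $dC=c\,dA+dC^s$, with $c$ optional and $C^s$ singular with respect to $A$. Define
$$I(A,C)=\int_0^TU_t(c_t)\,dA_t,\qquad J=\mathbb E[I],\qquad D_t=C_t-\int_0^tY\,dA-F_tY_t.$$
The plan is *feasible* from $x$ if $G\ge D$ for some $G=x+\int H\,dS$. Note that $D\ge-\overline Y$.

Think of a unit mass of agents with a common account. A mass $dA_t$ sells at time $t$, and each seller leaves with total wealth $c_t$. The inequality $G\ge D$ says that those who remain are solvent.

The first lemma is a case of a formula of Rockafellar [16].

LEMMA 7. *For each $\omega$ and any finite measures $A,C$ on $[0,T]$,*
$$I(A,C)=\inf_\phi\Big\{\int\tilde U_t(\phi_t)\,dA_t+\int\phi_t\,dC_t\Big\},\tag{4}$$
*where $\phi$ ranges over strictly positive continuous functions. Hence $I$ is positively homogeneous, superadditive, and upper semicontinuous under weak convergence.*

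PROOF. By Dini's theorem $U_t(w+1)-U_t(w)\to0$ uniformly in $t$. So, for $z$ bounded away from zero, the supremum defining $\tilde U_t(z)$ may be restricted to a bounded set. Restricting it also to $w\ge\varepsilon$ changes it by at most $\varepsilon z$. Thus $\tilde U$ is jointly continuous.

Now restrict $\phi$ to take values in $[\varepsilon,1/\varepsilon]$. By bounded convergence, the infimum is unchanged if Borel functions are allowed. It therefore equals
$$\int\min_{\varepsilon\le z\le1/\varepsilon}\{\tilde U_t(z)+zc_t\}\,dA_t+\varepsilon C^s_T,$$
which decreases to $I(A,C)$ as $\varepsilon\downarrow0$. □

The next lemma is a localized form of the superhedging theorem; compare [13].

LEMMA 8. *A plan is feasible from $x$ if and only if*
$$\mathbb E_{\mathbb Q}[D_\sigma]\le x\quad\text{for all }\mathbb Q\in\mathcal M,\text{ all }n\text{ and all stopping times }\sigma\le\rho_n.\tag{5}$$
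*The variables $I^+$ of the plans feasible from $x$ are uniformly integrable.*

PROOF. If $G\ge D$, then $G^{\rho_n}\ge-n$ is a $\mathbb Q$-supermartingale, which gives (5).

Conversely, assume (5). By [12], Proposition 4.3, applied to $D^{\rho_n}+n\geq0$, there is a smallest càdlàg process $G^n\ge D^{\rho_n}$ which is a supermartingale under every $\mathbb Q$, and $G^n_0\le x$. Minimality gives $G^n\le(G^{n+1})^{\rho_n}$. So on each $[0,\rho_m]$ the $G^n$, $n\ge m$, increase to a limit, which is a càdlàg supermartingale ([5], VI.18). We obtain a process which dominates $D$, starts at or below $x$, and is a local supermartingale under every $\mathbb Q$. By the optional decomposition theorem [8], such a process is its initial value plus an integral against $S$ minus an increasing process. Hence the plan is feasible.

Finally, for every $z>0$,
$$I^+\le\int\tilde U_t(zL_t)^+\,dA_t+z\int L\,dC,\qquad \mathbb E\int L\,dC=\mathbb E_{\mathbb Q^0}[C_T]\le x+\mathbb E_{\mathbb Q^0}[\overline Y_T].\tag{6}$$
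The first integral is an average over $u$ of a class (D) process at the times $\tau_u$. These averages form a uniformly integrable family. The second term is uniformly small in $L^1$ when $z$ is small. □

3.2. *From strategies to plans and back.* For a feasible plan and its process $G$, put
$$K_t=G_t-C_t+\int_0^tY\,dA\ \ge\ -F_tY_t,\qquad \zeta=\inf\{t:F_t=0\}.$$
On $\{F>0\}$ let $\hat X=K/F$. This is the wealth of an agent who has not yet sold.

Call the plan *tight* if $C^s=0$, $G$ is constant after $\zeta$, and $K_\zeta=0$ on $\{F_{\zeta-}>0\}$. Any feasible plan can be made tight: delete $C^s$, stop $G$ at $\zeta$, and on $\{F_{\zeta-}>0\}$ add the surplus $K_\zeta$ to the atom of $C$ at $\zeta$. This leaves $A$ unchanged and reduces neither $I$ nor $\hat X$.

PROPOSITION 9. *Every strategy from $x$ has payoff at most $J(A,C)$ for some plan feasible from $x$. Conversely, every tight plan yields a simple strategy with payoff $J(A,C)$ and $X_\tau+Y_\tau=c_\tau$. It has $X=\hat X$ before $\tau$, and*
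$$\pi=H/F_-,\qquad \beta=(\hat X-c+Y)\mathbf 1_{\{F>0\}}.\tag{7}$$

PROOF. Given a strategy, put $w=X_\tau+Y_\tau$. Using a regular conditional law of $(\tau,w)$, define
$$A_t=\mathbb P(\tau\le t|\mathcal F_T),\qquad C_t=\mathbb E[w\mathbf 1_{\{\tau\le t\}}|\mathcal F_T].$$
These processes are adapted, and the conditional law is the same under every $\mathbb Q$. For an $\mathbb F$-stopping time $\sigma\le\rho_n$, solvency gives
$$\mathbb E_{\mathbb Q}[D_\sigma]=\mathbb E_{\mathbb Q}[w\mathbf 1_{\{\tau\le\sigma\}}-Y_{\tau\wedge\sigma}]\le\mathbb E_{\mathbb Q}[X_{\sigma}]\le x.$$
So $C$ is finite and the plan is feasible. The bound used in (6) shows that $U_\tau(w)^+$ is integrable. Integrating $U_t(w)\le\tilde U_t(\phi_t)+\phi_tw$ against the conditional law and using (4), we get $\mathbb E[U_\tau(w)|\mathcal F_T]\le I(A,C)$.

Conversely, given a tight plan, let $\tau=\tau_\Theta$. Set $X=\hat X$ before $\tau$, and $X=c_\tau-Y_\tau$ from $\tau$ on. Since $F_-\ge1-\Theta$ on $[0,\tau]$, the process $X$ is càdlàg. It is solvent and has payoff $J$.

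Fix $s\le t$ and put $t'=t\wedge\rho_n$. On $\{F_s>0,\rho_n>s\}$ we have $\mathbb E_{\mathbb Q}[X_s\mathbf 1_{\{\tau>s\}}|\mathcal F_T]=K_s$. Since $K\ge0$ where $F=0$, we also have there
$$\mathbb E_{\mathbb Q}[X_{t'}\mathbf 1_{\{\tau>s\}}|\mathcal F_T]\le K_{t'}+\int_{(s,t']}(c-Y)\,dA=K_s+G_{t'}-G_s.$$
The same calculation from time $0-$ gives $\mathbb E_{\mathbb Q}[X_{t'}]\le x$. On $\{\tau>s\}$ the information generated by $\mathbb F$ and $N$ up to $s$ is that of $\mathcal F_s$, and on $\{\tau\le s\}$ the process $X$ has stopped. Since $G^{\rho_n}$ is a $\mathbb Q$-supermartingale, so is $X^{\rho_n}$.

Integration by parts in $K=F\hat X$ gives, with $\hat X_{0-}=x$,
$$F_-\,d\hat X=H\,dS+\beta\,dA\qquad\text{on }\{F>0\}.\tag{8}$$
This proves (2), except at $t=\tau$ when $F_\tau=0$. In that case $\tau=\zeta$ and $F_{\zeta-}>0$, and (2) is the identity $K_\zeta=0$. □

3.3. *Existence.* Regard a plan as an element of $L^0_+$ over two copies of $\Omega\times[0,T]$, each with the measure $\mathbb P\otimes(dt+\delta_T)$. We use the following theorem of Žitković [19]. In a convex subset of $L^0_+$ which is closed and bounded in measure, every family of closed convex subsets with the finite intersection property has a common point.

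PROPOSITION 10. *The set of plans feasible from $x$ is convex, closed and bounded in measure. On this set $J$ is concave and upper semicontinuous.*

PROOF. Convexity is clear, concavity follows from (4), and boundedness follows from (6).

Take a convergent sequence, and pass to a subsequence converging almost everywhere. For almost every $\omega$ the measures $A^k,C^k$ then converge weakly, and the limit is a plan. As $Y$ is continuous, $D^k_t\to D_t$ at $t=T$ and at all but countably many other $t$.

Let $\sigma\le\rho_n$, and put $\sigma_h=(\sigma+h)\wedge\rho_{n+h}$ for $0<h<1$. The map $h\mapsto\sigma_h$ is strictly increasing until it reaches $T$. By Fubini's theorem, for almost every $h$ we have $D^k_{\sigma_h}\to D_{\sigma_h}$ almost surely. All these variables are at least $-n-1$. Fatou's lemma, first in $k$ and then as $h\downarrow0$, gives (5) for the limit.

Upper semicontinuity follows from Lemma 7, the uniform integrability in Lemma 8, and Fatou's lemma. □

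PROOF OF THEOREM 4. By Proposition 9, $V^g(x)$ is the supremum of $J$ over feasible plans. It is finite by (6) and the possibility of an immediate sale. The sets $\{J\ge V^g(x)-1/k\}$ are nonempty, nested, closed and convex, so they have a common point. Make this plan tight and apply Proposition 9. □

LEMMA 11. *The function $V^g$ is concave on $(-Y_0,\infty)$. If every $U_t$ has infinite slope at zero, then every optimal strategy has $X_\tau+Y_\tau>0$.*

PROOF. Concavity follows by mixing plans. If $(X,\tau)$ is optimal and $w=X_\tau+Y_\tau$, then the strategy $(X+\varepsilon,\tau)$ gives
$$\mathbb E[U_\tau(w+\varepsilon)-U_\tau(w)]\le V^g(x+\varepsilon)-V^g(x)=O(\varepsilon).$$
This is impossible if $\mathbb P(w=0)>0$. □

**4. Calculation of the solution under decreasing absolute risk aversion.** In this section $U$ is as in Theorem 5. We construct the value process and read off the thresholds from it. We then show that an optimal plan bets only between the thresholds. Last, we select a plan which never waits below the upper one.

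4.1. *The value process and the thresholds.* Let $\sigma$ be a stopping time and let $\chi\ge-Y_\sigma$ be $\mathcal F_\sigma$-measurable. Let $\mathcal P(\sigma,\chi)$ be the set of plans which vanish before $\sigma$ and satisfy $D\le G:=\chi+\int_\sigma^\cdot H\,dS$ on $[\sigma,T]$ for some $H$. Put
$$v(\sigma,\chi)=\operatorname*{ess\,sup}_{\mathcal P(\sigma,\chi)}\mathbb E[I|\mathcal F_\sigma].$$
Plans may be pasted along events in $\mathcal F_\sigma$. We can therefore argue separately on such events, and the supremum is the limit of an increasing sequence. The function $v$ is concave and nondecreasing in $\chi$. An immediate sale and the conditional form of (6) give
$$U(\chi+Y_\sigma)\le v(\sigma,\chi)\le\mathbb E[\tilde U(L_T)^++L_T(\chi+\overline Y_T)|\mathcal F_\sigma]<\infty.$$

LEMMA 12. *There is an optional field $V_t(a)$, $a>-Y_t$, which is finite, concave and nondecreasing in $a$, such that $V_\sigma(\chi)=v(\sigma,\chi)$ whenever $\chi>-Y_\sigma$. Define $V_t(-Y_t)$ as the right limit. Then every strategy $(X,\sigma)$ from $x$, on any extension, satisfies*
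$$\mathbb E[V_\sigma(X_\sigma)]\le V^g(x).\tag{9}$$

PROOF. Let $r^n_0=0$. Let $r^n_k$ be the first time after $r^n_{k-1}$ at which either $t$ or $Y_t$ has moved by $2^{-n}$, capped at $T$. For $r=r^n_k$ and rational $q$, choose a maximizing sequence of plans, indexed by $j$, in $\mathcal P(r,q\vee(2^{-n}-Y_r))$. Take their conditional payoffs to be increasing in $j$ and at least $U(2^{-n})$. Their payoffs $I$ are then integrable.

Call the index $e=(n,k,q,j)$ *eligible* at $(t,a)$ if
$$r^n_{k-1}\le t\le r^n_k,\qquad 3\cdot2^{-n}-Y_t\le q\le a.$$
Let $m^e$ be the càdlàg martingale closed by the payoff of plan $e$. Define $V_t(a)$ as the supremum of $m^e_t$ over the eligible indices. There are countably many indices, so $V$ is optional.

If $e$ is eligible at $(\sigma,\chi)$, the agent can wait until $r^n_k$ with total wealth at least $2^{-n}$ and then use plan $e$. Hence $V_\sigma(\chi)\le v(\sigma,\chi)$.

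For the converse, take a plan in $\mathcal P(\sigma,\chi')$ with finite conditional payoff, and work on the event $\{\chi'<q\le\chi\}$. Let $r$ be the first $r^n_k$, $k\geq1$, which is not less than $\sigma$. Move all the mass which $A$ and $C$ place on $[\sigma,r]$ to $r$. By Jensen's inequality $I$ does not decrease, and from $r$ on, $D$ increases by at most $2^{1-n}$. The new plan therefore belongs to $\mathcal P(r,q)$ on the event $\{G_r+2^{1-n}\le q\}$. This event occurs for all large $n$, because $G_r\to\chi'$. Off it, sell at $r$. Dominated convergence gives
$$V_\sigma(\chi)\ge\liminf_n\mathbb E[v(r,q)|\mathcal F_\sigma]\ge\mathbb E[I|\mathcal F_\sigma].$$
So $V_\sigma(\chi)\ge v(\sigma,\chi')$ for all $\chi'<\chi$, and by concavity we may let $\chi'\uparrow\chi$.

By the optional section theorem, outside an evanescent set $V_t$ is finite, concave and at least $U(\cdot+Y_t)$ on the rationals. Being monotone, it has these properties on all of $(-Y_t,\infty)$.

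To prove (9), give the agent an extra $\varepsilon$. At $\sigma$ she compares the utility of selling with the numbers $m^e_\sigma$, for those of the first $l$ indices which are eligible at $(\sigma,X_\sigma+\varepsilon)$, and chooses the best. If she chooses plan $e$, she waits until $r^n_k$ and carries it out as in Proposition 9, with a fresh uniform variable. Since $m^e$ remains a martingale on the extension, her conditional payoff is at least $m^e_\sigma$. Letting $l\to\infty$ gives $\mathbb E[V_\sigma(X_\sigma+\varepsilon)]\le V^g(x+\varepsilon)$. Now let $\varepsilon\downarrow0$. □

On $\{F_\sigma>0\}$, the part of a feasible plan after $\sigma$, divided by $F_\sigma$, lies in $\mathcal P(\sigma,\hat X_\sigma)$. Hence
$$\mathbb E\Big[\int_{(\sigma,T]}U(c)\,dA\,\Big|\,\mathcal F_\sigma\Big]\le F_\sigma V_\sigma(\hat X_\sigma)\qquad\text{on }\{F_\sigma>0\}.\tag{10}$$

LEMMA 13. *Outside an evanescent set, if $V_t(a)>U(a+Y_t)$ for some $a>-Y_t$, then the same holds for every larger $a$.*

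PROOF. For $d>0$ the ratio $U'(w+d)/U'(w)$ is nondecreasing in $w$. So $U(\cdot+d)$ is a convex function of $U$, as in Pratt [15], and
$$U(c+d)-U(w+d)\ge\frac{U'(w+d)}{U'(w)}\{U(c)-U(w)\}.$$
Adding $d$ to the density $c$ maps $\mathcal P(\sigma,a)$ into $\mathcal P(\sigma,a+d)$. With $w=a+Y_\sigma$ we obtain
$$V_\sigma(a+d)-U(w+d)\ge\frac{U'(w+d)}{U'(w)}\{V_\sigma(a)-U(w)\}.$$
Apply the section theorem for rational $a,d$, and then use continuity. □

We can now define the thresholds:
$$\xi_t=\sup\{a>-Y_t:V_t(a)=U(a+Y_t)\},\qquad \eta_t=\sup\{a\ge\xi_t:V_t(a)=\ell_t(a)\}.\tag{11}$$
Here $\sup\emptyset=-\infty$, and $\ell_t$ is the tangent to $U(\cdot+Y_t)$ at $\xi_t$. If $\xi_t$ is infinite we set $\eta_t=\xi_t$. Both processes are determined by the values of $V$ at rational points, so they are optional.

On $(-Y_t,\xi_t]$ the function $V_t$ equals $U(\cdot+Y_t)$, and so is strictly concave. If $\xi_t$ is finite, then $V_t$ is a concave majorant of a differentiable function and touches it at $\xi_t$. Hence $V_t\le\ell_t$, with equality exactly between $\xi_t$ and $\eta_t$.

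4.2. *Two copies of an optimal strategy.*

LEMMA 14. *Every tight optimal plan has the following property, $\mathbb P\otimes dA$-almost everywhere. Either*
$$\beta=0\ \text{ and }\ c-Y\le\xi,\qquad\text{or}\qquad F>0\ \text{ and }\ c-Y=\xi<\hat X\le\eta.$$

PROOF. Let $(X^i,\tau^i)$, $i=1,2$, be the simple strategies built from the plan with independent $\Theta^1,\Theta^2$. Each remains a strategy when the other's uniform variable is revealed. So $\bar X=(X^1+X^2)/2$, stopped at $\sigma=\tau^1\wedge\tau^2$, is a strategy.

Let $u^i=U(c_\sigma)$ if $\tau^i=\sigma$, and $u^i=V_\sigma(\hat X_\sigma)$ otherwise. Conditioning on the other copy's uniform variable and using (10), we find $\mathbb E[u^i]\ge V^g(x)$. On the other hand,
$$\tfrac12(u^1+u^2)\le\tfrac12\{V_\sigma(X^1_\sigma)+V_\sigma(X^2_\sigma)\}\le V_\sigma(\bar X_\sigma).$$
By (9), both inequalities are almost surely equalities.

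Given $\mathcal F_T$, the law of $\sigma$ on $\{\tau^1\le\tau^2\}$ is $F_-\,dA$, which is equivalent to $dA$. On $\{\tau^1<\tau^2\}$ it is $F\,dA$. The first equality therefore gives $V_t(c_t-Y_t)=U(c_t)$ almost everywhere. As $c>0$ by Lemma 11, we have $c-Y\le\xi$.

The second equality shows that, where $F>0$, the function $V_t$ is affine between $c_t-Y_t$ and $\hat X_t$. If these points differ, strict concavity below $\xi_t$ forces $c_t-Y_t=\xi_t<\hat X_t\le\eta_t$. □

In view of (7), this proves Theorem 5(i).

4.3. *The running maximum.* Suppose now that there is no market, so that $G=x$. By (8) and Lemma 14, for every tight optimal plan,
$$\text{on }\{F>0\},\ \hat X\text{ is nondecreasing and }d\hat X\text{ is carried by }\{\hat X\le\eta\}.\tag{12}$$

LEMMA 15. *Given a tight optimal plan and a stopping time $\sigma$, there is a tight optimal plan which agrees with it before $\sigma$, and has $F_\sigma=0$ or $\hat X_\sigma\ge\eta_\sigma$. The plan is unchanged on the event where this already holds.*

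PROOF. We make two preliminary observations.

First, $v(\sigma,\chi)$ is attained if $\chi>-Y_\sigma$. By pasting we may suppose that $\chi\le k$ and $\chi+Y_\sigma\ge1/k$. Then $\mathcal P(\sigma,\chi)$ is a closed convex set of plans feasible from $k$, so $J$ has a maximizer on it. By pasting again, this plan maximizes the conditional payoff.

Second, $\eta_\sigma<\infty$ on $\{\xi_\sigma<\infty\}$. Indeed, on $\mathcal P(\sigma,a)$ with $a\geq1$, concavity gives
$$I\le U(a+\overline Y_T)\le U(1+\overline Y_T)+U(a)-U(1).$$
So $V_\sigma(a)=o(a)$, whereas $\ell_\sigma$ has positive slope.

On $\{F_\sigma>0,\hat X_\sigma<\eta_\sigma\}$ we replace the part of the plan after $\sigma$. If $\hat X_\sigma\le\xi_\sigma$, the remaining mass sells at $\sigma$ with wealth $\hat X_\sigma$. Otherwise write $\hat X_\sigma=(1-p)\xi_\sigma+p\eta_\sigma$ with $0<p<1$. A fraction $1-p$ of the remaining mass sells at $\sigma$ with wealth $\xi_\sigma$. The rest follows an optimal plan in $\mathcal P(\sigma,\eta_\sigma)$ with no singular part.

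In both cases the new plan is feasible, and the replacement has conditional payoff at least $F_\sigma V_\sigma(\hat X_\sigma)$. By (10) and the superadditivity of $I$, the new plan is optimal. Make it tight.

It remains to check, in the second case, that the plan started from $\eta_\sigma$ sells nothing at $\sigma$. Suppose it sells a mass $\alpha>0$ with wealth $a$, and leaves the others with wealth $a'$. Then $\alpha a+(1-\alpha)a'\le\eta_\sigma$ and
$$\ell_\sigma(\eta_\sigma)\le\alpha U(a+Y_\sigma)+(1-\alpha)V_\sigma(a')\le\ell_\sigma(\alpha a+(1-\alpha)a')\le\ell_\sigma(\eta_\sigma).$$
Equality in the middle requires $a=\xi_\sigma$, and $a'\le\eta_\sigma$ if $\alpha<1$. But then the last inequality is strict. □

PROOF OF THEOREM 5(ii). For a stopping time $\sigma$, let $\mathcal O_\sigma$ be the set of optimal plans for which, almost surely,
$$K_t\ge aF_t\qquad\text{for all }t\ge\sigma\text{ and all real }a\le\eta_\sigma.$$
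This set is convex. It is closed, because the inequalities pass to weak limits at continuity points and at $T$, and then to all $t$ by right-continuity. Making a plan tight keeps it in $\mathcal O_\sigma$.

Take finitely many stopping times. Since the conditions are pathwise, we may rearrange the times in increasing order. Apply Lemma 15 to each in turn. By the monotonicity in (12), the resulting plan lies in all the corresponding sets. So the family $(\mathcal O_\sigma)$ has the finite intersection property, and by Proposition 10 and [19] some tight plan belongs to every $\mathcal O_\sigma$.

For this plan the section theorem gives $\hat X\ge\eta$ on $\{F>0\}$. Hence, if $F_t>0$, then $\hat X_t\ge M:=x\vee\sup_{s\le t}\eta_s$. If the inequality were strict, $d\hat X$ would charge the interval $\{s\le t:\hat X_s>M\}$. On that interval $\hat X>\eta$, contrary to (12). This proves the first part of (3).

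At $\tau$ one of the alternatives of Lemma 14 holds, and $X_\tau-X_{\tau-}=-\beta_\tau(1-\Delta\Lambda_\tau)$. In the first case $X_\tau=X_{\tau-}\le\xi_\tau$. In the second, $X_\tau=\xi_\tau\le X_{\tau-}\le\hat X_\tau\le\eta_\tau$. □

**5. The solution in the presence of a risk premium.** We now assume the hypotheses of Theorem 6. The idea is as follows. Suppose the agent is about to let a fair coin choose between two continuations of different value. She would do better to let the stock choose, since its odds are in her favor. Over a time of order $\varepsilon^2$ this gains an amount of order $\varepsilon$, while the delay costs only $O(\varepsilon^2)$.

The difficulty is that the two continuations themselves depend on the stock, and this dependence can cancel the gain. We remove it by running them on an artificial stock for the duration of the bet.

Let $(X^i,\tau^i)$, $i=1,2$, be optimal strategies from $x$. Each is either without gambling, or is built from a tight plan with its own independent uniform variable. Let $B'$ be a further independent Brownian motion, and let $\mathbb G$ be generated by $W,B,B'$ and the two processes $\mathbf 1_{\{\tau^i\le t\}}$.

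In a Brownian filtration $S$ is continuous and optional processes are predictable. So in (2), $\Lambda$ is the compensator of $N$. The predictable process $\int|\beta|\,d\Lambda$ is finite, and hence locally integrable. Thus
$$X^i=x+\int_0^{\cdot\wedge\tau^i}\pi^i\,dS+M^i,$$
where $M^i$ is a local martingale of finite variation. Put
$$w^i=X^i_{\tau^i}+Y_{\tau^i},\qquad \Phi^i_t=\mathbb E[U(\tau^i,w^i)|\mathcal G_t].$$
By Lemma 11, $w^i>0$. By independence, $B'$ has zero covariation with $X^i$, $\Phi^i$ and $Y$.

PROPOSITION 16. *If $\sigma\le\tau^1\wedge\tau^2$ is a stopping time, then $\Phi^1_\sigma=\Phi^2_\sigma$ on $\{\sigma<T\}$.*

PROOF. Suppose not. We construct a strategy whose payoff exceeds $V^g(x)$.

*A short time interval.* For $\delta>0$ and a sign $\varsigma\in\{-1,1\}$, let $\alpha$ be the first time $t\ge\sigma$, capped at $T$, at which one of the following fails:
$$\Phi^1_t-\Phi^2_t>\delta,\qquad \delta<\varsigma\lambda_t<1/\delta,\qquad \kappa_t<1/\delta,\qquad |Y_t-Y_\sigma|<\delta/4,$$
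$$\delta<w^i<1/\delta\quad\text{for each }i\text{ with }\tau^i\le t.$$
By right-continuity, after exchanging the labels if necessary, we can fix $\delta$ and $\varsigma$ so that $\mathbb P(\alpha>\sigma)>0$. Constants $k_1,k_2,\ldots$ below are positive and do not depend on $\varepsilon\in(0,1/2)$.

Let $Z$ be the stochastic exponential of $\int\mathbf 1_{(\sigma,\alpha]}\lambda\,d(B'-B)$, and set
$$\theta=\alpha\wedge(\sigma+\varepsilon^2)\wedge\inf\{t\ge\sigma:|B'_t-B'_\sigma|\vee|Z_t-1|\ge\varepsilon\}.$$
On $\{\theta<\alpha\}$ we have $\varepsilon^2\le(\theta-\sigma)+(B'_\theta-B'_\sigma)^2+(Z_\theta-1)^2$. Taking expectations gives $\varepsilon^2\mathbb P(\theta<\alpha)\le k_1\mathbb E[\theta-\sigma]$. Since $\mathbb P(\theta<\alpha)\to\mathbb P(\alpha>\sigma)$, for small $\varepsilon$ we have
$$\mathbb E[\theta-\sigma]\ge k_2\varepsilon^2.\tag{13}$$

*Exchanging the stock.* Let $d\mathbb P^*=Z_\theta\,d\mathbb P$ and $h=\mathbf 1_{(\sigma,\theta]}$, and define
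$$db^*=h\,dB'+(1-h)\,db,\qquad dB''=h\,db+(1-h)\,dB'.$$
By the theorems of Girsanov and Lévy, $(W,\,b^*-\int\lambda\,dt,\,B'')$ is a $\mathbb G$-Brownian motion under $\mathbb P^*$. The processes $S'$, $Y$ and $\lambda$ are functionals of $W$ alone. So under $\mathbb P^*$ we have an extension of a copy of the model, in which the traded assets are $(S',b^*)$ and the indivisible asset still has price $Y$.

Let $\mathbb Q^*$ be a martingale measure for this copy. Its density process is an integral against $W$ and $b^*-\int\lambda\,dt$. Hence $S'$, $b^*$ and $B''$ are $\mathbb Q^*$-local martingales, and therefore so are $b$ and $B'$. So is each $M^i$, since it has finite variation and both changes of measure have continuous densities. Thus $X^1$ and $X^2$ are $\mathbb Q^*$-local martingales.

*The new strategy.* Put
$$p^1_t=\frac12+\frac{\varsigma}{2\varepsilon}(B'_{t\wedge\theta}-B'_{t\wedge\sigma})\in[0,1],\qquad p^2=1-p^1,\qquad \tilde X=p^1X^1+p^2X^2.$$
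Since $[p^i,X^i]=0$, the process $\tilde X$ is a $\mathbb Q^*$-local martingale. The agent holds $X^*=\tilde X$ before $\theta$. At $\theta$ she uses a fresh uniform variable to draw an index $\iota$, with probabilities $p^1_\theta,p^2_\theta$. From then on she holds $X^*=X^\iota$, and she sells at $\tau^\iota\vee\theta$.

If $\tau^i<t\le\theta$, then
$$\delta/2\le X^i_t+Y_t\le1/\delta+\delta/2.\tag{14}$$
So she is solvent. The processes $X^i$ and $\tilde X$, stopped at $\rho_n$, are bounded below and so are supermartingales. Also $\mathbb E_{\mathbb Q^*}[X^*_{t\wedge\rho_n}|\mathcal G_T]=\tilde X_{t\wedge\rho_n}$. The supermartingale inequality for $(X^*)^{\rho_n}$ from time $s$ therefore follows from that for $\tilde X$ on $\{s<\theta\}$, and from that for $X^\iota$ on $\{s\ge\theta\}$. We have constructed a strategy from $x$.

*Its payoff.* Let $R^i_t=U(t,X^i_t+Y_t)-U(\tau^i,w^i)$ for $\tau^i<t\le\theta$, and let $R^i_t=0$ for $t\le\tau^i$. This is the effect of postponing the sale. The payoff of the new strategy is
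$$\mathbb E\Big[Z_\theta\sum_ip^i_\theta(\Phi^i_\theta+R^i_\theta)\Big].\tag{15}$$
We split $Z_\theta$ as $1+(Z_\theta-1)$.

Under $\mathbb P$, $p^i$ is a bounded martingale which has zero covariation with $\Phi^i$ and with $R^i$. Hence $\sum_i\mathbb E[p^i_\theta\Phi^i_\theta]=V^g(x)$. By Itô's formula, (b), (c) and (14), the process $R^i$ is bounded and its martingale part has bounded quadratic variation. Its finite variation part has increments at least $-k_3\,dt$. So $\mathbb E[p^i_\theta R^i_\theta]\ge-k_3\varepsilon^2$.

As $\varepsilon\downarrow0$ we have $\Phi^i_\theta+R^i_\theta\to\Phi^i_\sigma$ in $L^1$, and $|Z_\theta-1|\le\varepsilon$. The remaining part of (15) is therefore
$$\mathbb E\Big[(Z_\theta-1)\sum_ip^i_\theta\Phi^i_\sigma\Big]+o(\varepsilon)=\mathbb E\Big[(\Phi^1_\sigma-\Phi^2_\sigma)\int_\sigma^\theta\frac{\varsigma\lambda_tZ_t}{2\varepsilon}\,dt\Big]+o(\varepsilon).$$
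By (13), the last expectation is at least $\delta^2k_2\varepsilon/4$. Thus (15) exceeds $V^g(x)$ for small $\varepsilon$, which is a contradiction. □

PROOF OF THEOREM 6. Let $\sigma$ be as in Proposition 16, and suppose that $\{\sigma<T,X^1_\sigma>X^2_\sigma\}$ has positive probability. On this event the first agent can switch at $\sigma$ to the second strategy and keep the difference in wealth. Her conditional payoff then exceeds $\Phi^2_\sigma=\Phi^1_\sigma$, contrary to optimality. By symmetry, $X^1_\sigma=X^2_\sigma$ on $\{\sigma<T\}$. Taking $\sigma=r\wedge\tau^1\wedge\tau^2$ for rational $r$, we obtain
$$X^1=X^2\qquad\text{on }[0,\tau^1\wedge\tau^2]\cap[0,T).\tag{16}$$
Strategies without gambling have continuous wealth, so this proves the uniqueness statement.

Now take two copies built from the same tight optimal plan, which exists by the proof of Theorem 4. On $\{\tau^1<\tau^2\}$ we have $X^2_{\tau^1}-X^1_{\tau^1}=\beta_{\tau^1}$. By (16), $\beta=0$ almost everywhere for $\mathbb P\otimes F\,dA$. By (7) it then vanishes almost everywhere for $\mathbb P\otimes dA$, and the last term in (2) is zero.

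For almost every $u\in(0,1)$, it follows that $(x+\int_0^{\cdot\wedge\tau_u}\pi\,dS,\ \tau_u)$ is a strategy without gambling. The payoffs of these strategies are at most $V^g(x)$, and their average over $u$ is $V^g(x)$. So almost all of them are optimal. □

## 6. Conclusions and further remarks.

6.1. *Zero risk premium.* Theorem 6 is false for $\lambda=0$, as a finite-horizon version of the example in [11] and [9], Section 6.3, shows. Take $S=B$, $Y=0$, $T=1$, $x=1$ and $U(t,w)=e^{-t}\ln w$.

The curves $\ln w$ and $e^{-1}\ln w$ have a common tangent $\ell$. We have $U(t,w)\le\ell(w)$, with equality only at two points $(0,w_+)$ and $(1,w_-)$, where $w_-<1<w_+$. Hence $V^g(1)=\ell(1)$, and this is attained by a lottery at time zero. Every optimal strategy has $0<\mathbb P(\tau=0)<1$, which is impossible for an $\mathbb F$-stopping time.

6.2. *Small risk premium.* A risk premium removes the gamble, but the agent still collects its value, through the stock. In the setting of Theorem 6, suppose that $U$ and $\lambda$ are bounded. Let $V^g_0$ be the value with gambling in the model which has the filtration of $W$ and the stocks $S'$ only, and suppose that this model also satisfies Assumption 1. Then
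$$V^g_0(x)\le V^n(x)\le V^g_0(x)+\tfrac12(\sup U-\inf U)\,\|\lambda\|_\infty\sqrt T.$$

For the first inequality, a plan which is feasible in the smaller model is feasible in the larger, and $V^n=V^g$ there. For the second, change measure so that $(W,b)$ is a Brownian motion. A strategy without gambling then becomes a strategy for the smaller model, and Pinsker's inequality bounds the change in its payoff. So the value with fair gambles is the limit, as the risk premium vanishes, of values attained by ordinary trading.

6.3. *Concluding remarks.* Each feature of the solution in [9] now has a separate explanation. There is a single bet, settled at the sale, because agents who have not yet sold lose nothing by pooling their wealth. The jump is downward because, under decreasing absolute risk aversion, it is the poorer agent who sells. The local time appears because wealth is raised only as far as is needed to keep it above a moving threshold.

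The results have limits. The thresholds (11) are defined through the value process, as in classical optimal stopping, and we do not obtain them in closed form. We have not treated consumption before the sale, or jumps in $Y$. Finally, Theorem 6 does not cover a market whose only stock is correlated with $Y$, since exchanging that stock would alter the price of the asset to be sold.
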